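# The Overlap Loss: Optimal Parameter Sharing with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree loss of Wang and Izbicki (2022) exploits a metric on $k$ class labels by letting groups of classes share a parameter vector. These groups, called pseudoclasses, are always nested. We ask whether they should be.

We introduce the overlap loss, which drops the nesting. For every metric whose labels are well separated, SGD with at most $2k$ overlapping pseudoclasses is minimax optimal up to a universal constant. The best weighted tree is optimal for ultrametrics and never loses more than a factor $O(\sqrt{\log k})$. On a planar grid, every tree loses this factor. These are comparisons of actual errors, because we determine the worst-case error of SGD under every linear reparameterization of the cross entropy loss.

## 1 Introduction

The tree loss writes each class's parameter vector as a sum of vectors along a path in a tree. Wang and Izbicki (2022) build this tree from a metric on the labels, and they bound the error of stochastic gradient descent (SGD) in terms of the metric's doubling dimension. Their metrics come from word and emoji embeddings, which need not resemble trees. Any tree must then separate some close labels near its root.

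In this paper, we ask what is lost by requiring a tree. We answer for each metric individually, in terms of two numbers. The first, $\kappa$, comes from designing an electrical network on the labels. With $n$ data points of norm at most $\rho$, the minimax error is of order $\rho\kappa/\sqrt n$, and overlapping pseudoclasses attain it. The second, $M$, is a majorizing measure integral. For Euclidean metrics, the best weighted tree with the best step size has error of order $\rho M/\sqrt n$. The price of nesting is therefore $M/\kappa$, and its largest possible order is $\sqrt{\log k}$. All of our lower bounds use well-specified distributions.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 defines the losses that we compare. Section 5 states the results, and Section 6 works out two examples. The Appendix contains the proofs.

## 2 Related Work

Summing parameters along a label tree goes back to Dekel et al. (2004) and Cai and Hofmann (2004). Shahbaba and Neal (2007) use it for the softmax model, with a scale at each node, and they suggest an extension to multiple hierarchies. The work closest to ours is that of Wang and Izbicki (2022), who start from a metric. None of these papers identifies the best sharing structure or proves a lower bound for all trees.

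Graph Laplacians are a standard way to couple tasks (Evgeniou et al., 2005). Herbster and Pontil (2006) bound prediction mistakes on a given graph by cut size times resistance diameter. Our $\kappa^2$ is a product of the same kind, but we optimize the graph and show that no learner does better.

Other work studies preconditioning. Levy and Duchi (2019) prove that diagonal preconditioners are minimax optimal for quadratically convex constraints. They also bound the regret of every preconditioner from below on $\ell_p$ balls, using adversarial linear losses. Vary et al. (2026) give risk lower bounds for preconditioners that are poorly matched to the curvature. Our Theorem 1 concerns the averaged iterate, the cross entropy loss itself, and arbitrary label metrics. Its proof must rule out the gains that curvature and averaging could provide.

Our geometric tools come from the study of processes with bounded increments (Talagrand, 1990; Bednorz, 2006). That literature contains the functional $M$, chaining with balls of prescribed mass, and the inequality $\kappa\lesssim M$. Lemma 6 is a form of the duality of Assouad (1970), and comparisons of the type in Lemma 2 go back to Talagrand. We prove the versions we need and do not claim these two lemmas as new. Our lower bound for trees passes through the branched transport cost with exponent $1/2$, which is known to be critical in the plane (Bernot et al., 2009).

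## 3 Problem Setting

There are $k\ge2$ classes and a metric $d$ on $[k]$. Its smallest nonzero distance is $\delta$, its diameter is $\Delta$, and $R=\Delta/\delta$. We call $d$ *Euclidean* if it embeds isometrically in a Euclidean space. For a parameter matrix $W$ with rows $\mathbf w_1,\dots,\mathbf w_k$, let
$$\ell(W;(\mathbf x,y))=-\log\operatorname{softmax}(W\mathbf x)_y,\qquad L_D(W)=\mathbb E_{(\mathbf x,y)\sim D}\,\ell(W;(\mathbf x,y)).$$
Let $\mathrm{Lip}$ be the set of matrices, with any finite number of columns, such that $\|\mathbf w_i-\mathbf w_j\|_2\le d(i,j)$ for all $i,j$.

A *parameterization* is a fixed matrix $A$ with rows $A_1,\dots,A_k$. We set $W=AV$ and train $V$ by SGD:
$$V_1=0,\qquad V_{t+1}=V_t-\eta\nabla_V\ell(AV_t;(\mathbf x_t,y_t)),\qquad \bar V=\frac1n\sum_{t=1}^nV_t.$$
The matrix $A$ and the step size $\eta$ may depend on $d$, $\rho$ and $n$, but not on $D$.

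We write $\operatorname{osc}f=\max_if_i-\min_if_i$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 4 The Overlap Loss

### 4.1 The Weighted Tree Loss

A *pseudoclass* is a set $S\subseteq[k]$ with a weight $a_S\ge0$ and a trainable vector $\mathbf v_S$. A family of pseudoclasses defines the parameterization
$$\mathbf w_i=\sum_{S\ni i}a_S\mathbf v_S.\tag{1}$$
We call (1) a *weighted tree loss* if any two pseudoclasses are nested or disjoint. The $U$-tree and $V$-tree losses of Wang and Izbicki are examples with unit weights.

### 4.2 Overlapping Pseudoclasses

An *overlap loss* is any parameterization of the form (1). We choose its pseudoclasses with the help of a *network*, meaning conductances $c_{ij}=c_{ji}\ge0$ that connect $[k]$. Define
$$\mathcal E_c(f)=\sum_{i<j}c_{ij}(f_i-f_j)^2,\qquad \operatorname{cost}(c)=\sum_{i<j}c_{ij}\,d(i,j)^2,\qquad \operatorname{res}(c)=\sup_f\frac{(\operatorname{osc}f)^2}{\mathcal E_c(f)}.$$
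The last quantity is the largest effective resistance between two labels. Let
$$\kappa^2=\inf_c\ \operatorname{cost}(c)\operatorname{res}(c).$$
Our pseudoclasses are the sets on which a Gaussian free field of a near-optimal network, with a little added noise, is positive. Spectral sparsification then selects at most $2k$ of them.

### 4.3 Intuition

Sharing parameters has two opposing effects. It can represent the optimal matrix with a smaller norm, but it makes each gradient touch more parameters. On a planar grid, a quadtree has about $\log k$ levels and pays for all of them in both quantities. Overlapping pseudoclasses have no common boundaries, and they pay for the levels only once.

### 4.4 Implementation Notes

Finding the network is a convex program, because effective resistance is convex in the conductances (Ghosh et al., 2008). If the form (1) is not required, one can simply take $A=(L^+)^{1/2}$, where $L$ is the network's Laplacian. Either choice adds $O(k^2)$ operations per example, whereas a tree adds $O(k)$.

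## 5 Theoretical Results

We make two assumptions about the data.

**Assumption 1.** Every feature vector satisfies $\|\mathbf x\|_2\le\rho$.

**Assumption 2.** The true loss $L_D$ has a minimizer $W^*\in\mathrm{Lip}$.

Let $\operatorname{Err}(A,\eta)$ be the supremum of $\mathbb E L_D(A\bar V)-L_D(W^*)$ over all such distributions, in all finite dimensions.

Wang and Izbicki also bound $\|\mathbf w_i^*-\mathbf w_j^*\|_2$ from below. For Euclidean $d$, our lower bounds hold under that assumption too, with their $\lambda=\sqrt2$. One appends to $W^*$ an isometric embedding of $d$, on coordinates where $\mathbf x$ vanishes.

The two effects in Section 4.3 are measured by
$$G(A)=\max_{i,j}\|A_i-A_j\|_2,\qquad B(A)=\sup_{W\in\mathrm{Lip}}\min\{\|V\|_F: AV-W\text{ has identical rows}\}.$$
Put $C(A)=G(A)B(A)$, with $C(A)=\infty$ if some $W$ cannot be represented. The standard analysis of SGD gives the following bound.

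**Lemma 1.** *If $C(A)<\infty$ and $\eta=B(A)/(\rho G(A)\sqrt n)$, then $\operatorname{Err}(A,\eta)\le\rho\,C(A)/\sqrt n$.*

Lemma 1 of Wang and Izbicki omits the factor $G(A)$, which for their trees is of the order of the square root of the height. Section 6.2 shows that this factor is needed.

Our lower bounds use one more assumption. It gives the model enough range to single out any two classes.

**Assumption 3.** The labels are well separated: $\rho\delta\ge36\log(k\Delta/\delta)$.

We first show that Lemma 1 is tight for each parameterization. This is the main technical result.

**Theorem 1.** *There is a universal $C_0$ with the following property. Under Assumption 3, if $n\ge C_0(k\rho\Delta)^{16}$, then for every $A$ and every $\eta>0$,*
$$\operatorname{Err}(A,\eta)\gtrsim\frac{\rho\,\min\{C(A),\,k\Delta\}}{\sqrt n}.$$

The cap $k\Delta$ affects only poor parameterizations, since the plain cross entropy loss already has $C(I)\le\sqrt{2k}\,\Delta$.

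Next we show that the overlap loss is optimal among all learners.

**Theorem 2.** *Let $d$ be any metric.*

*(a) There is an overlap loss with at most $2k$ pseudoclasses and $C(A)\le21\kappa$.*

*(b) Under Assumption 3, if $n\ge(\rho\kappa)^2$, then every learning algorithm has worst-case error at least $\rho\kappa/(1600\sqrt n)$. This holds even if the algorithm may return an arbitrary conditional distribution.*

We now turn to trees. For a probability measure $\nu$ on $[k]$ with full support, let $\nu(i,r)$ be the mass of the closed ball of radius $r$ around $i$. Define
$$J_\nu(i)=\int_0^\Delta\frac{dr}{\sqrt{\nu(i,r)}},\qquad M=\inf_\nu\max_iJ_\nu(i).$$

**Theorem 3.** *(a) For every metric, some weighted tree loss has $C(A)\lesssim M$.*

*(b) For every Euclidean metric, every weighted tree loss has $C(A)\ge M/44$.*

It remains to compare the two numbers.

**Lemma 2.** *For every metric, $M\lesssim\kappa\sqrt{\log k}$. For every ultrametric, $M\le\sqrt2\,\kappa$.*

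A star network gives $\kappa\le\sqrt{2k}\,\Delta$, and the uniform measure gives $M\le\sqrt k\,\Delta$. The statements above, with the calculation in Section 6.1, therefore combine into our main result.

**Corollary 1.** *Suppose that Assumption 3 holds and $n\ge C_0(k\rho\Delta)^{16}$.*

1. *The minimax error is $\asymp\rho\kappa/\sqrt n$, and SGD on an overlap loss attains it.*
2. *If $d$ is Euclidean, the infimum of $\operatorname{Err}(A,\eta)$ over all weighted trees and step sizes is $\asymp\rho M/\sqrt n$.*
3. *The best weighted tree is within $O(\sqrt{\log k})$ of minimax for every metric, and within $O(1)$ for every ultrametric. On the planar grid, every weighted tree loses a factor $\Omega(\sqrt{\log k})$.*

## 6 Examples

### 6.1 Example I: A Planar Grid

Let the labels be the points of $[q]^2$ with the Euclidean distance, so $k=q^2$. Assumption 3 holds once $\rho$ is a sufficiently large multiple of $\log k$.

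Put unit conductances between neighbors. This network has cost at most $2k$ and largest effective resistance $O(\log k)$ (Chandra et al., 1996). Hence $\kappa\lesssim\sqrt{k\log k}$.

For any $\nu$, the average of $\nu(i,r)$ over $i$ is at most $(2r+1)^2/k$. Jensen's inequality gives
$$M\ge\int_0^\Delta\frac{\sqrt k}{2r+1}\,dr\gtrsim\sqrt k\log k.$$
By Lemma 2, both estimates are tight. The overlap loss therefore has error $\asymp\rho\sqrt{k\log k/n}$, and the best tree has error $\asymp\rho\sqrt{k/n}\,\log k$.

### 6.2 Example II: An Unbalanced Cover Tree

Let $d(i,j)=2^{-\min(i,j)}$ for $i\ne j$, with $k\ge3$. This ultrametric has doubling dimension $1$ and $\Delta=1/2$. The path $1,2,\dots,k$ is a cover tree. Its $V$-tree has as pseudoclasses the singletons and the sets $\{i,\dots,k\}$ for $i<k$.

With unit weights, $G\ge\|A_1-A_k\|_2=\sqrt k$ and $B\ge d(1,2)/\|A_1-A_2\|_2=\Delta/\sqrt3$. For large $\rho$ and $n$, Theorem 1 shows that every step size has error $\gtrsim\rho\sqrt{k/n}$. So the rate $O(\sqrt{\log k/n})$ that Wang and Izbicki state for doubling dimension $1$ does not hold for all cover trees.

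Weights remove the problem. A measure with $\nu_i\ge2^{-i}$ has $\nu(i,r)\ge r/2$ for $r\le\Delta$, so $M\le2$. By Theorem 3, a weighted tree has error $\lesssim\rho/\sqrt n$.

## 7 Conclusion

Pseudoclasses can exploit any label metric optimally, provided that they are weighted and allowed to overlap. Nesting them is free for ultrametrics and costs a factor of order $\sqrt{\log k}$ in the worst case. Our lower bounds concern high-dimensional features and well-separated labels. We have not determined the rates outside Assumption 3, and we have not tried to optimize the sample size threshold in Theorem 1.

## A Theoretical Results (Supplement)

We abbreviate $G=G(A)$ and $B=B(A)$. In every hard instance below, $y\sim\operatorname{softmax}(W^*\mathbf x)$, so the error is an expected KL divergence. We use Pinsker's inequality in the form $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

### A.1 SGD Background

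If $z\in\mathbb R^k$ sums to zero, then
$$\|A^Tz\|_2\le G\|z\|_1/2.\tag{2}$$
The gradient in $V$ is $A^T(\operatorname{softmax}(AV\mathbf x)-e_y)\mathbf x^T$, so its norm is at most $\rho G$. Suppose that $AV^*-W^*$ has identical rows. Convexity and Lemma 14.1 of Shalev-Shwartz and Ben-David (2014) give
$$\frac1n\sum_{t=1}^n\mathbb E L_D(AV_t)-L_D(W^*)\le\frac{\|V^*\|_F^2}{2\eta n}+\frac{\eta\rho^2G^2}2.\tag{3}$$
Jensen's inequality now proves Lemma 1.

We record two more facts. Duality for minimum norm solutions gives
$$B=\sup\{\langle\Gamma,W\rangle:\ W\in\mathrm{Lip},\ \mathbf 1^T\Gamma=0,\ \|A^T\Gamma\|_F\le1\}.\tag{4}$$
Also $C(A)\ge\Delta$, as one sees by representing the single column $d(i,\cdot)$, where $i$ is an endpoint of a diameter.

### A.2 Isolating Two Classes

Let $h=\log(30k^4R^2)$. Assumption 3 gives $h\le9\log(kR)\le\rho\delta/4$ and $\rho\delta\ge24$. For $i\ne j$ and $W\in\mathrm{Lip}$, define
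$$\xi_{ij}=\frac{2h}\delta(e_i+e_j),\qquad \widehat W=\tfrac12(\delta I_k,\ W).$$
Then $\widehat W\in\mathrm{Lip}$. If $\|\zeta\|_2\le\rho/2$, the feature $(\xi_{ij},\zeta)$ has norm at most $\rho$. Its logits under $\widehat W$ are $h(e_i+e_j)+W\zeta/2$.

**Lemma 3.** *Let $f_i-f_j=1$, $\operatorname{osc}f\le R$ and $0<\alpha\le1/\operatorname{osc}f$. Put $p^\pm=\operatorname{softmax}(h(e_i+e_j)\pm\alpha f)$. Then*
$$p^+-p^-=\tanh(\alpha/2)(e_i-e_j)+r,\qquad \|r\|_1\le\frac{\alpha}{k^3R},\qquad \mathrm{TV}(p^+,p^-)\ge0.4\alpha.$$

*Proof.* Shift $f$ so that $f_i=-f_j=1/2$. For $|t|\le\alpha$, let $p(t)=\operatorname{softmax}(h(e_i+e_j)+tf)$. Each $l\notin\{i,j\}$ has $p_l\le e^{1-h}$ and $|p_l'|\le Rp_l$. The total mass $u(t)$ of these labels therefore satisfies $u\le b$ and $|u'|\le Rb$, where
$$b=ke^{1-h}\le\frac1{10k^3R^2}.$$
These labels contribute at most $2\alpha Rb$ to $\|r\|_1$.

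We have $p_i(t)=(1-u(t))/(1+e^{-t})$, and the derivative of $u(t)/(1+e^{-t})$ is at most $Rb+b/4$ in absolute value. So $|r_i|\le2.5\alpha Rb$, and likewise for $r_j$. Hence $\|r\|_1\le7\alpha Rb\le\alpha/(k^3R)$.

Finally, $\alpha\le1$ and $Rb\le1/80$, so $p_i^+-p_i^-\ge0.46\alpha-\alpha/32\ge0.4\alpha$. ∎

### A.3 Bounding Every Parameterization

Replacing $A$ by $\sqrt\eta A$ leaves $C(A)$ unchanged and turns the step size into $1$. In this subsection we therefore take $\eta=1$, impose Assumption 3, and let $n\ge2$. The first lemma shows that a large $B$ causes bias.

**Lemma 4.** *If $G\le\delta$, then $\operatorname{Err}(A,1)\gtrsim\beta^2/n$, where $\beta=\min\{B/2,\ k^3\Delta/G,\ \sqrt n/R\}$.*

*Proof.* By (4) and scaling, there is a matrix $\Gamma$ with zero column sums such that $\|A^T\Gamma\|_F\le1$ and $\max_{W\in\mathrm{Lip}}\langle\Gamma,W\rangle=\beta$. Let $W$ attain the maximum. The constraints are convex and strictly feasible, so the KKT conditions give
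$$\Gamma=\sum_{i<j}\gamma_{ij}(e_i-e_j)\mathbf u_{ij}^T,\qquad \mathbf u_{ij}=\frac{\mathbf w_i-\mathbf w_j}{d(i,j)},\qquad \sum_{i<j}\gamma_{ij}d(i,j)=\beta.$$
Here $\gamma_{ij}\ge0$, and $\mathbf u_{ij}$ is a unit vector whenever $\gamma_{ij}>0$.

*The distribution.* Let $\alpha=\beta/(50\sqrt n)\le1/R$. Draw a pair $i<j$ with probability $\gamma_{ij}d(i,j)/\beta$, and draw an independent uniform sign $\sigma$. Set
$$\mathbf x=(\xi_{ij},\zeta),\qquad \zeta=\frac{2\alpha\sigma}{d(i,j)}\mathbf u_{ij},\qquad W^*=\widehat W.$$
Note that $\|\zeta\|_2\le2\alpha/\delta\le\rho/2$. The label has distribution $p_{ij}^\sigma$ from Lemma 3, with $f=W\mathbf u_{ij}/d(i,j)$. Thus
$$\Gamma_0:=\mathbb E[e_y\zeta^T]=\frac\alpha\beta\sum_{i<j}\gamma_{ij}(p^+_{ij}-p^-_{ij})\mathbf u_{ij}^T.$$
Lemma 3, inequality (2) and $\sum\gamma_{ij}\le\beta/\delta$ give
$$\|A^T\Gamma_0\|_F\le\frac\alpha\beta\Big(\frac\alpha2+\frac\beta\delta\cdot\frac{G\alpha}{2k^3R}\Big)\le\frac{\alpha^2}\beta=:\epsilon.$$

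*SGD moves slowly.* Split $V=(Z,U)$ according to $\mathbf x=(\xi,\zeta)$, and write $F(Z,U)=L_D(AV)$. Given the pair, $\zeta$ has mean zero. So $\nabla_UF(Z,0)=-A^T\Gamma_0$ for every $Z$. Convexity then gives
$$\langle\nabla_UF(Z,U),U\rangle\ge-\epsilon\|U\|_F,\qquad F(Z,U)\ge F(Z,0)-\epsilon\|U\|_F.\tag{5}$$
The stochastic gradients in $U$ have norm at most $2\alpha G/\delta\le2\alpha$. With $b_t^2=\mathbb E\|U_t\|_F^2$, the first inequality in (5) yields
$$b_{t+1}^2\le b_t^2+2\epsilon b_t+4\alpha^2.$$
By induction, $b_{t+1}\le t\epsilon+2\alpha\sqrt t$. Hence $\mathbb E\|\bar U\|_F\le n\epsilon+2\alpha\sqrt n$.

*Moving slowly is costly.* When $U=0$, the prediction $q$ does not depend on $\sigma$. Its error on each pair is at least
$$\mathrm{TV}(p^+,q)^2+\mathrm{TV}(p^-,q)^2\ge\tfrac12\mathrm{TV}(p^+,p^-)^2\ge0.08\alpha^2.$$
By the second inequality in (5), the error of SGD is at least
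$$0.08\alpha^2-\epsilon(n\epsilon+2\alpha\sqrt n)=\Big(0.08-\frac1{2500}-\frac1{25}\Big)\alpha^2\gtrsim\frac{\beta^2}n.\qquad∎$$

The second lemma shows that a large $G$ causes noise. Its proof uses the upper bound (3) to control the nonlinear part of the dynamics.

**Lemma 5.** *Let $g=\rho^2G^2\ge1/n$. There is a universal $c_0\in(0,1)$ such that:*

*(a) $\operatorname{Err}(A,1)\gtrsim\min\{g/k^3,\ k^{-7}\}$;*

*(b) if $B^2/n\le g\le c_0$, then $\operatorname{Err}(A,1)\gtrsim g$.*

*Proof.* Choose $i,j$ with $\|A_i-A_j\|_2=G$. Let $\mathbf x=(\xi,\sigma\rho e_s/2)$, where $\sigma$ is a uniform sign and $s$ is uniform on $[m]$. We choose $m$ later. The label is drawn from a distribution $p$, independently of $\mathbf x$.

- For (a), take $\xi=0$ and $W^*=0$, so that $p$ is uniform.
- For (b), take $\xi=\xi_{ij}$ and $W^*=(\delta I_k/2,\,0)$, so that $p=\operatorname{softmax}(h(e_i+e_j))$.

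Write $\theta=p_i=p_j$. Then $\theta=1/k$ in (a), and $\theta\ge1/3$ in (b).

Let $p_t=\operatorname{softmax}(AV_t\mathbf x_t)$. In both cases the right side of (3) is at most $g$. Pinsker's and Jensen's inequalities give
$$\frac1n\sum_t\mathbb E\,\mathrm{TV}(p,p_t)\le\sqrt g.\tag{6}$$

Let $Y_s$ be the contribution of $\rho e_s/2$ to the difference between logits $i$ and $j$ under $A\bar V$. Unrolling SGD gives
$$Y_s=\sum_{t:\,s_t=s}\Big(1-\frac tn\Big)\sigma_t\langle v,e_{y_t}-p_t\rangle,\qquad v=\frac{\rho^2}4AA^T(e_i-e_j).$$
By the choice of the pair, $\operatorname{osc}v=v_i-v_j=g/4$. So for every probability vector $q$, some $y\in\{i,j\}$ satisfies $|\langle v,e_y-q\rangle|\ge g/8$. Call such a label *good* for $q$.

The chain rule for KL gives $\mathrm{KL}(p\,\|\operatorname{softmax}z)\ge2\theta\log\cosh((z_i-z_j)/2)$. The function $\log\cosh$ is even and convex. Averaging over the test point's sign and applying Jensen's inequality, we get
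$$\operatorname{Err}(A,1)\ge2\theta\log\cosh(\bar Y/2)\gtrsim\theta\min\{1,\bar Y^2\},\qquad \bar Y:=\frac1m\sum_s\mathbb E|Y_s|.\tag{7}$$

*Small $g$.* Let $N=n/m$, and suppose $\theta N\ge1$. By (6), replacing every $p_t$ by $p$ changes $\bar Y$ by at most $Ng^{3/2}$. After this replacement, the signs in $Y_s$ are independent of their coefficients.

Fix a label that is good for $p$. Let $Q$ count the times $t\le n/2$ at which $s_t=s$ and $y_t$ is that label. Each such time has a coefficient of size at least $g/16$. The count $Q$ is binomial with mean at least $\theta N/3\ge1/3$. Hölder's inequality gives
$$\mathbb E\sqrt Q\ge\frac{(\mathbb EQ)^{3/2}}{(\mathbb EQ^2)^{1/2}}\gtrsim\sqrt{\theta N}.$$
By Khintchine's inequality, there is a universal $c_1\in(0,1)$ with
$$\bar Y\ge c_1g\sqrt{\theta N}-Ng^{3/2}.$$

Suppose $g\le c_1^2\theta^2/8$. Then $N_0=c_1^2\theta/(4g)$ lies in $[2/\theta,n]$. Taking $m=\lceil n/N_0\rceil$ gives $N\in[N_0/2,N_0]$, and hence $\bar Y\gtrsim\theta\sqrt g$. By (7), the error is $\gtrsim\theta^3g$. This proves (b) with $c_0=c_1^2/72$. It also proves (a) when $g\le c_1^2/(8k^2)$.

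*Large $g$ in (a).* Take $m=n$. With probability at least $1/(3e)$, the index $s$ occurs exactly once and at a time $t\le n/2$. Given all the features and the earlier labels, $y_t$ is good for $p_t$ with probability at least $1/k$. In that case $|Y_s|\ge g/16$. So $\bar Y\gtrsim g/k\gtrsim k^{-3}$, and (7) gives an error $\gtrsim k^{-7}$. ∎

**Proof of Theorem 1.** Let $T=\rho\min\{C(A),k\Delta\}/\sqrt n$ and $g=\rho^2G^2$. Since $C(A)\ge\Delta$, we have $T\ge1/n$. Since $R\le\rho\Delta$, a large enough $C_0$ ensures $T\le c_0k^{-7}R^{-2}$.

If $g\ge k^3T$, then Lemma 5(a) gives an error $\gtrsim T$.

Otherwise $g<k^3T\le c_0$, so $G\le1/\rho\le\delta$ and Lemma 4 applies. We have
$$\frac{(k^3\Delta/G)^2}n=\frac{k^6\rho^2\Delta^2}{gn}\ge\frac{k^4T^2}g\ge T,\qquad \frac{(\sqrt n/R)^2}n\ge T.$$
The error is therefore $\gtrsim\min\{B^2/n,T\}$, and we are done unless $B^2/n<T$. In that case $gB^2/n\ge T^2$ forces $g>T>B^2/n$. Lemma 5(b) then gives an error $\gtrsim g>T$. ∎

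### A.4 Bounding the Overlap Loss

For any network $c$ and any $W\in\mathrm{Lip}$, summing over the columns $f$ of $W$ gives $\sum_f\mathcal E_c(f)\le\operatorname{cost}(c)$. Hence
$$\sum_f(\operatorname{osc}f)^2\le\kappa^2.\tag{8}$$
The next lemma is a converse.

**Lemma 6.** *Some $W\in\mathrm{Lip}$ with $k$ columns has $\sum_f(\operatorname{osc}f)^2\ge\kappa^2/4$.*

*Proof.* Let $s^2$ be the maximum of $\sum_l(W_{ll}-W_{1l})^2$ over $k\times k$ matrices in $\mathrm{Lip}$. It suffices to show that $\kappa\le2s$.

Take any matrix in $\mathrm{Lip}$ with columns $f^q$. Assign a label $l(q)$ to each column, and put $\omega_q=f^q_{l(q)}-f^q_1$. We claim that $\sum_q\omega_q^2\le s^2$. To see this, replace the columns assigned to each label $l$ by the single column
$$\frac{\sum_q\omega_qf^q}{(\sum_q\omega_q^2)^{1/2}},$$
where both sums run over those columns (use the zero column if the denominator vanishes). By Cauchy–Schwarz, the resulting $k\times k$ matrix is in $\mathrm{Lip}$, which proves the claim.

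For $f$ with $\max_l|f_l-f_1|=1$, let $\Phi(f)$ be the vector with coordinates $(f_i-f_j)^2/d(i,j)^2$ for $i<j$. Suppose a convex combination $\sum\lambda_q\Phi(f^q)$ has largest coordinate $t$. Then the columns $\sqrt{\lambda_q/t}\,f^q$ form a matrix in $\mathrm{Lip}$, so the claim gives $t\ge s^{-2}$.

By the separating hyperplane theorem, some probability vector $\phi$ has $\langle\phi,\Phi(f)\rangle\ge s^{-2}$ for all such $f$. The network $c_{ij}=\phi_{ij}/d(i,j)^2$ has cost $1$, and $\max_l(f_l-f_1)^2\le s^2\mathcal E_c(f)$ for every $f$. So $\operatorname{res}(c)\le4s^2$. ∎

**Proof of Theorem 2(a).** Choose a network with $\operatorname{res}(c)=1$ and $\operatorname{cost}(c)\le2\kappa^2$. Let $L$ be its Laplacian. The matrix $L^+$ is the Gram matrix of points with mean zero and diameter $1$, so its diagonal entries are at most $1$. Add a nonnegative diagonal matrix to obtain $\Sigma\succeq L^+$ with unit diagonal.

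Draw $X\sim\mathcal N(0,\Sigma)$, and let $S=\{i:X_i>0\}$. We use the arcsine argument of Nesterov (1998). We have $\mathbb E[\operatorname{sign}X_i\operatorname{sign}X_j]=\frac2\pi\arcsin\Sigma_{ij}$. By its power series and the Schur product theorem, the entrywise arcsine of $\Sigma$ dominates $\Sigma$. Thus for $z\perp\mathbf1$,
$$\mathbb E\langle z,\mathbf 1_S\rangle^2=\tfrac14\mathbb E\langle z,\operatorname{sign}X\rangle^2\ge\frac{z^TL^+z}{2\pi}.$$

Batson et al. (2012) prove that for any vectors $u_q\in\mathbb R^r$ there are weights $t_q\ge0$, at most $2r$ of them nonzero, with
$$\sum u_qu_q^T\preceq\sum t_qu_qu_q^T\preceq(1+\sqrt2)^4\sum u_qu_q^T.$$
Apply this to the projections of the vectors $\sqrt{\Pr(S)}\,\mathbf 1_S$ onto $\mathbf 1^\perp$. We obtain an overlap loss with at most $2k$ pseudoclasses such that, for $z\perp\mathbf 1$,
$$\frac{z^TL^+z}{2\pi}\le\|A^Tz\|_2^2\le34\,\mathbb E\langle z,\mathbf 1_S\rangle^2.$$
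Taking $z=e_i-e_j$ gives $G^2\le34$. For $\Gamma$ and $W$ as in (4),
$$\langle\Gamma,W\rangle^2\le\operatorname{tr}(\Gamma^TL^+\Gamma)\operatorname{tr}(W^TLW)\le2\pi\operatorname{cost}(c).$$
So $B^2\le4\pi\kappa^2$, and $C(A)\le21\kappa$. ∎

**Proof of Theorem 2(b).** We use the standard hypercube method. Applying (8) to $\delta I_k/\sqrt2$ gives $k\le2\kappa^2/\delta^2\le\rho\kappa\sqrt n/4$.

Let $\epsilon^2=\kappa/(2\rho\sqrt n)$. In the matrix from Lemma 6, replace each nonconstant column $f$ by $\lfloor(\operatorname{osc}f)^2/\epsilon^2\rfloor$ copies of $\epsilon f/\operatorname{osc}f$, and discard the constant columns. The result is in $\mathrm{Lip}$. Its columns are $\epsilon f^1,\dots,\epsilon f^m$, where $\operatorname{osc}f^s=1$ and
$$m\ge\frac{\kappa^2}{4\epsilon^2}-k\ge\frac{\rho\kappa\sqrt n}4.$$

For $\sigma\in\{\pm1\}^m$, let $W_\sigma\in\mathrm{Lip}$ have columns $\sigma_s\epsilon f^s$, and take $W^*=\widehat W_\sigma$. Draw $s$ uniformly and set $\mathbf x=(\xi_{ij},\rho e_s/2)$, where $f^s$ is largest at $i$ and smallest at $j$. The label has distribution $p^{\sigma_s}$ from Lemma 3, with
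$$\alpha^2=\Big(\frac{\rho\epsilon}4\Big)^2=\frac{\rho\kappa}{32\sqrt n}\le1.$$

Hoeffding's lemma gives $\mathrm{KL}(p^+\|p^-)\le\alpha^2/2$. Flipping one sign therefore changes the law of the sample by a KL divergence of at most $n\alpha^2/(2m)\le1/16$. For uniform $\sigma$, every estimator of $\sigma_s$ is then wrong with probability at least $1/4$.

Estimate $\sigma_s$ by choosing whichever of $p^\pm$ is closer, in total variation, to the learner's prediction at feature $s$. When this estimate is wrong, the prediction is at distance at least $0.2\alpha$ from the truth, and so its KL error is at least $0.08\alpha^2$. The expected error is at least $0.02\alpha^2=\rho\kappa/(1600\sqrt n)$. ∎

### A.5 Bounding the Tree Loss

All measures here have full support. Given $\nu$, let $r_0(i)=\Delta$, and for $j\ge1$ let
$$r_j(i)=\min\{r:\nu(i,r)\ge16^{-j}\}.$$
Each $r_j$ is 1-Lipschitz, and $r_j$ decreases to $0$ after finitely many steps. For $r\in[r_{j+1}(i),r_j(i))$, the integrand of $J_\nu(i)$ lies between $4^j$ and $4^{j+1}$. Hence
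$$\tfrac34\sum_{j\ge0}4^jr_j(i)\le J_\nu(i)\le4\sum_{j\ge0}4^jr_j(i).\tag{9}$$
Since $J_\nu(i)$ is convex in $\nu$, the minimax theorem gives
$$M=\sup_\mu\inf_\nu\sum_i\mu_iJ_\nu(i)\le\sup_\mu\sum_i\mu_iJ_\mu(i).\tag{10}$$

**Proof of Theorem 3(a).** Fix $\nu$ with $\max_iJ_\nu(i)\le2M$. For each $j$, scan the labels in nondecreasing order of $r_j$. Add $i$ to a set $N_j$ unless a label already in $N_j$ is within $4r_j(i)$ of it. Then $N_0$ is a single label, and $N_{j^*}=[k]$ for some $j^*$. The sets have three properties.

- Every label satisfies $d(i,N_j)\le4r_j(i)$.
- The balls of radius $r_j(u)$ around the points $u\in N_j$ are disjoint.
- Every $z$ in the ball around $u$ has $r_j(z)\ge r_j(u)/2$. Otherwise $z$ was scanned before $u$, and some label selected before $u$ lies within $3r_j(u)$ of $u$.

Build a tree with nodes $(j,u)$ for $u\in N_j$ and $j\le j^*$. Label $i$ sits at $(j^*,i)$. The parent of $(j+1,u)$ is $(j,u')$, where $u'$ is a nearest point of $N_j$. Give the node $(j+1,u)$ the squared weight $4^jd(u,N_j)$, and give the root weight zero.

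*Bounding $B$.* Represent $W\in\mathrm{Lip}$ by letting each node contribute $\mathbf w_u-\mathbf w_{u'}$. This gives
$$B^2\le\sum_j4^{-j}\sum_{u\in N_{j+1}}d(u,N_j).$$
For $z$ in the level $j+1$ ball around $u$,
$$d(u,N_j)\le4r_j(u)\le4\big(r_j(z)+r_{j+1}(u)\big)\le12r_j(z).$$
These balls are disjoint, and each has mass at least $16^{-j-1}$. By (9),
$$B^2\le192\sum_j4^j\int r_j\,d\nu\lesssim M.$$

*Bounding $G$.* Let $(j,u_j)$ be the ancestors of label $i$, and put $E_j=\sum_{l\ge j}d(u_{l+1},u_l)$. Since $d(u_{j+1},N_j)\le E_{j+1}+4r_j(i)$, we have $E_j\le2E_{j+1}+4r_j(i)$. Multiplying by $4^j$ and summing gives
$$\|A_i\|_2^2\le\sum_j4^jE_j\le8\sum_j4^jr_j(i)\lesssim M.$$
So $G^2\lesssim M$ as well. ∎

**Proof of Theorem 3(b).** We may assume $B<\infty$. Arrange the pseudoclasses as a tree under inclusion, below a top node of weight zero. Each label sits at the lowest node containing it. Let $W$ be an isometric embedding of $d$, and represent it by $V$ with $\|V\|_F\le B$.

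Give the edge $e$ above a pseudoclass $S$ the weight $a_e=a_S$ and the length $\ell_e=a_S\|\mathbf v_S\|_2$. The tree path between labels $i$ and $i'$ has length at least $d(i,i')$. The squared weights on this path sum to $\|A_i-A_{i'}\|_2^2\le G^2$.

Fix $\mu$, and re-root the tree at label $1$. Let $\mu_e$ be the mass of the labels that $e$ separates from the root. Then $\sum_ea_e^2\mu_e=\sum_i\mu_i\|A_i-A_1\|_2^2\le G^2$. By Cauchy–Schwarz,
$$\sum_e\ell_e\sqrt{\mu_e}\le GB.\tag{11}$$

Define the radii $r_j$ from $\mu$. Fix $j\ge1$ and put $\tau=16^{-j}$. The edges with $\mu_e\ge\tau$ form a subtree containing the root. Call its total length $H_j$. Let $t(i)$ be the tree distance from label $i$ to this subtree, so that
$$F_j:=\int t\,d\mu=\sum_{e:\,\mu_e<\tau}\ell_e\mu_e.$$

Take a closed walk of length $2H_j$ around the subtree. Order the labels by the time at which the walk first visits their point of attachment. Cut the mass, in this order, into blocks of mass $2\tau$, splitting atoms where necessary.

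Suppose that a block spans a stretch of the walk of length $\lambda$, and that $t$ has mean $\bar t$ on the block. At least mass $\tau$ in the block has $t\le2\bar t$. So every $i$ in the block has $r_j(i)\le t(i)+\lambda+2\bar t$. The stretches have total length at most $2H_j$, and integrating gives
$$\int r_j\,d\mu\le3F_j+4\cdot16^{-j}H_j.$$
Multiply by $4^j$ and sum over $j\ge1$. The coefficient of $\ell_e$ is
$$3\mu_e\sum_{j:\,16^{-j}>\mu_e}4^j+4\sum_{j:\,16^{-j}\le\mu_e}4^{-j}\le10\sqrt{\mu_e}.$$
By (9) and (11), $\sum_i\mu_iJ_\mu(i)\le4\Delta+40GB\le44\,C(A)$. Inequality (10) completes the proof. ∎

**Proof of Lemma 2.** Choose a network with cost $1$ and $\operatorname{res}(c)\le2\kappa^2$. Define the probability measure
$$\nu_l=\frac1{2k}+\frac14\sum_{l'}c_{ll'}d(l,l')^2.$$
Fix $i$, and let $f_l=\int_0^{d(i,l)}\nu(i,r)^{-1/2}dr$. The integrand is nonincreasing, and some label is at distance at least $\Delta/2$ from $i$. So $\operatorname{osc}f\ge J_\nu(i)/2$.

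If $d(i,l)\le d(i,l')$, then $(f_l-f_{l'})^2\le d(l,l')^2/\nu(i,d(i,l))$. Therefore
$$\mathcal E_c(f)\le4\sum_l\frac{\nu_l}{\nu(i,d(i,l))}\le4\Big(1+\log\frac1{\nu_i}\Big)\le4(1+\log2k).$$
The middle step orders the labels by distance from $i$ and compares the sum with $\int dx/x$. We conclude that $J_\nu(i)^2\le32\kappa^2(1+\log2k)$, which is the first claim.

Now let $d$ be an ultrametric, and fix $\mu$. For each label $i$, define a column
$$f^i_l=\sqrt{\mu_i/2}\int_0^{d(i,l)}\mu(i,r)^{-1/2}\,dr.$$
The difference $f^i_l-f^i_{l'}$ is the integral over $r$ of
$$\sqrt{\mu_i/2}\;\mu(i,r)^{-1/2}\big(\mathbf 1\{d(i,l')\le r\}-\mathbf 1\{d(i,l)\le r\}\big).$$
For $r\ge d(l,l')$ this vanishes. For smaller $r$ the two balls are disjoint, and every point of a ball is a center of it. The integrand is then a unit vector in the index $i$. By Minkowski's inequality, the columns form a matrix in $\mathrm{Lip}$.

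In an ultrametric, every label is at distance $\Delta$ from some other label. So $\operatorname{osc}f^i=\sqrt{\mu_i/2}\,J_\mu(i)$. By (8) and Jensen's inequality,
$$2\kappa^2\ge\sum_i\mu_iJ_\mu(i)^2\ge\Big(\sum_i\mu_iJ_\mu(i)\Big)^2.$$
Inequality (10) gives $M\le\sqrt2\,\kappa$. ∎
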